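# Instance-optimal scale-invariant online learning of linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction with linear models and convex Lipschitz losses, when nothing is known about the size of the features or of the comparator. Kempka, Kotłowski and Warmuth (2019) gave a scale-invariant algorithm for this problem. Their regret bound, like its later improvements, charges each coordinate for its largest feature value, even if that value comes with a negligible gradient. We remove this charge with a scale-invariant algorithm that uses $O(d)$ time per trial and $O(d)$ memory. Its regret is governed by a quantity that interpolates between the $\ell_1$ and $\ell_2$ norms of the gradients, and its leading constant can be made arbitrarily close to the optimal $\sqrt2$. We prove a per-coordinate lower bound in terms of the same quantity for *every* sequence of features and gradient magnitudes. On a logistic regression problem with one outlier, the regret drops from $\Omega(T)$ to $O(\ln^4T)$.

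## 1. Introduction

An online learner for a linear model sees a feature vector $x_t\in\mathbb R^d$, predicts $\hat y_t=x_t^\top w_t$, and pays a convex, 1-Lipschitz loss $\ell_t(\hat y_t)$. Its regret $R_T(u)$ is the excess of its total loss over that of a fixed weight vector $u$. Let $g_t\in[-1,1]$ be the derivative of the loss at the prediction, so that the gradient with respect to the weights has coordinates $\nabla_{t,i}=g_tx_{t,i}$. Gradient descent with one ideally chosen learning rate per coordinate has the regret bound

$$\sum_{i=1}^d|u_i|S_{T,i},\qquad S_{T,i}^2=\sum_{t\le T}\nabla_{t,i}^2. \tag{1}$$

This benchmark does not depend on the units of the features, but the ideal rates depend on $u$ and on the future.

Kempka et al. (2019) set out to reach (1) without tuning. Their main result, Theorem 3.1, says that the algorithm ScInOL$_1$ satisfies

$$R_T(u)\le\sum_{i=1}^d\Big(2|u_i|\hat S_{T,i}\ln\big(1+2|u_i|\hat S_{T,i}T/\epsilon\big)+\epsilon(1+\ln T)\Big), \tag{2}$$

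where $\hat S_{T,i}^2=S_{T,i}^2+M_{T,i}^2$ and $M_{T,i}=\max_{t\le T}|x_{t,i}|$.

The ratio between (2) and (1) is unbounded, because $M_{T,i}$ ignores $g_t$. Under the logistic loss, an example far out on the correct side of the decision boundary has a huge feature value and a tiny derivative. One such example makes (2) vacuous. The algorithm itself suffers too: it divides its weights by at least the running maximum, and so it can stop learning. We ask what should replace $M_{T,i}$, and how close to (1) any algorithm can get.

**Our contribution.** We show that the right measure of the difficulty of coordinate $i$ is

$$K_{T,i}(\lambda)=\min_{z\ge0}\Bigg\{\sqrt{\lambda\sum_{t:\,|x_{t,i}|\le z}\nabla_{t,i}^2}\;+\;\lambda z\;+\sum_{t:\,|x_{t,i}|>z}|\nabla_{t,i}|\Bigg\}, \tag{3}$$

where $\lambda$ is a logarithmic factor. Features above a threshold $z$, chosen in hindsight, are charged only for the gradients they produce.

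- A scale-invariant $O(d)$ algorithm has regret $d\epsilon+O\big(\sum_i|u_i|K_{T,i}(\lambda_i)\big)$ (Theorem 3.1). The particular choice $z=M_{T,i}$ recovers the best earlier bound known to us.
- Fix any features, any magnitudes $|g_t|$ and any coordinate. Every algorithm that guarantees $R_T(0)\le\epsilon$ can be forced to have regret $\Omega(|u_i|K_{T,i}(\Lambda))$, with $\Lambda=\ln(|u_i|K_{T,i}(1)/\epsilon)$, provided $\Lambda\ge8$ (Theorem 4.1). In particular, (1) itself is unattainable.
- The two logarithms $\lambda_i$ and $\Lambda$ differ by a constant and one further term, and that term cannot be dropped (Proposition 4.2).
- On a simple logistic problem, both ScInOL algorithms have linear regret while ours has polylogarithmic regret (Proposition 5.1).

**Related work.** The scale-invariant methods of Ross et al. (2013) and Orabona et al. (2015) need a prior bound on the products $|u_ix_{t,i}|$. Later work avoids this assumption. The table lists the coefficient of $|u_i|$ in each bound, up to constants, with $L_i=\ln(e+|u_i|\hat S_{T,i}/\epsilon)+\ln T$.

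| Source | Coefficient of $\lvert u_i\rvert$ |
|---|---|
| Kotłowski (2017) | $\sqrt{L_i\sum_tx_{t,i}^2}$ |
| Kempka et al. (2019), ScInOL$_1$ | $(S_{T,i}+M_{T,i})L_i$ |
| Mhammedi and Koolen (2020, Section 5) | $S_{T,i}\sqrt{L_i}+M_{T,i}L_i$ |
| This paper | $K_{T,i}(\lambda_i)$, with $\lambda_i=O(L_i)$ |

The last entry is at most a constant times each of the others, and can be smaller than all of them by an arbitrary factor. ScInOL$_2$ and a finer form of the Mhammedi–Koolen bound replace $T$ inside the logarithm by data-dependent quantities. Those are not always comparable with ours, but both bounds keep $M_{T,i}$ outside the logarithm. Cutkosky (2020) also sharpens the logarithmic factors in this setting.

The value $|x_{t,i}|$ can be viewed as a hint that bounds the next gradient. Cutkosky (2019), Jacobsen and Cutkosky (2022) and Zhang et al. (2024) work with nondecreasing hints and pay for the largest one. The last of these papers has a leading constant close to $\sqrt2$, with a regret against $0$ that grows with the gradients. Cutkosky and Boahen (2017) show that comparable guarantees are impossible without any hint. Van Erven et al. (2021) and Zhang and Cutkosky (2025) study outliers and corruptions, but measure regret on the inliers or on the uncorrupted losses. We bound the ordinary regret on all trials.

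Several of our tools are borrowed. We use coin betting and regret–reward duality (Streeter and McMahan, 2012; Orabona and Pál, 2016), and learn the betting fraction online, as Cutkosky and Orabona (2018) do. Our update of that fraction is close to log-barrier mirror descent (e.g., Foster et al., 2016). The split into positive and negative weights follows Kivinen and Warmuth (1997), and the floor on the wealth is the CUSUM recursion of Page (1954). When all $|g_t|=1$, (3) is equivalent to the $K$-functional that describes the tails of Rademacher sums (Montgomery-Smith, 1990). Our lower bound adapts his blocking argument and combines it with the random-gradient method of Streeter and McMahan (2012) and Orabona (2013).

## 2. Problem Setting

In trial $t$ the learner observes $x_t\in\mathbb R^d$ and then chooses $w_t$, which may depend on $x_t$. It predicts $\hat y_t=x_t^\top w_t$, pays $\ell_t(\hat y_t)$, and observes some $g_t\in\partial\ell_t(\hat y_t)$. Each $\ell_t$ is convex and 1-Lipschitz, so $|g_t|\le1$. Convexity gives

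$$R_T(u)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(x_t^\top u)\big)\le\sum_{i=1}^d\sum_{t=1}^T\nabla_{t,i}(w_{t,i}-u_i), \tag{4}$$

with equality for the linear losses $\ell_t(y)=g_ty$. An algorithm is *scale-invariant* if multiplying each feature by its own positive constant leaves all predictions unchanged.

We abbreviate the two sums in (3) as

$$V_{T,i}(z)=\sum_{t\le T:\,|x_{t,i}|\le z}\nabla_{t,i}^2,\qquad A_{T,i}(z)=\sum_{t\le T:\,|x_{t,i}|>z}|\nabla_{t,i}|.$$

These are right-continuous step functions, so the minimum in (3) is attained at $0$ or at some $|x_{t,i}|$. The function $K_{T,i}$ is nondecreasing, and $K_{T,i}(c\lambda)\le cK_{T,i}(\lambda)$ for $c\ge1$. For $\lambda\ge1$,

$$S_{T,i}\le K_{T,i}(\lambda)\le\min\Bigg\{S_{T,i}\sqrt\lambda+M_{T,i}\lambda,\quad 3\sqrt{\lambda\sum_t|g_t|x_{t,i}^2},\quad\sum_t|\nabla_{t,i}|\Bigg\}. \tag{5}$$

The left inequality follows from $S_{T,i}\le\sqrt{V_{T,i}(z)}+A_{T,i}(z)$. The first and third upper bounds use $z=M_{T,i}$ and $z=0$. For the second, let $D=\sum_t|g_t|x_{t,i}^2$, note that $V_{T,i}(z)\le D$ and $A_{T,i}(z)\le D/z$, and take $z=\sqrt{D/\lambda}$.

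Adding a trial raises $K_{T,i}(\lambda)$ by at most $\sqrt\lambda\,|\nabla_{t,i}|$, however large its feature value is.

## 3. A scale-invariant algorithm

**Motivation.** By (4), the coordinates can be treated separately. Fix one, drop its index, and fix the sign $\sigma$ of the comparator. The comparator earns $|u|\sum_tc_t$, where $c_t=-\sigma\nabla_t$. We need a bettor that never loses much, and whose wealth is exponential in $\lambda$ whenever $\sum_tc_t$ is well above $K_T(\lambda)$.

A bettor cannot stake more than it owns, so it has to normalize $x_t$. Normalizing by the running maximum makes the effect of a large feature permanent. We normalize by $\max\{m,|x_t|\}$, which clips the current feature at a threshold $m$, and we let $m$ move in both directions. It falls when a bet is won, and it rises with losses and with a penalty $p_t$. The penalty is quadratic in the gradient for unclipped features and linear for clipped ones, mirroring (3). Every move of $m$ is $O(|\nabla_t|)$, so a large feature with a small gradient leaves almost no trace.

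Raising $m$ through many orders of magnitude costs wealth. We therefore top up the wealth $Z$ whenever it falls below $1$, and record the total subsidy in a counter $N$. Real stakes are scaled by $1/N^2$, which makes the real cost of the subsidies summable.

**Algorithm.** The method has parameters $\epsilon>0$ and $\delta\in(0,1/10]$. Neither depends on the scale of the data, and $\epsilon=1$, $\delta=1/10$ can always be used.

> **Algorithm 1: ClipBet$(\epsilon,\delta)$**
>
> There is one bettor for each pair $(i,\sigma)\in\{1,\dots,d\}\times\{-1,+1\}$. Each has its own variables $m,Z,N,v,r,p$, with $m_0=0$ and $Z_0=N_0=1$. For $t=1,2,\dots$:
>
> 1. Receive $x_t$. Each bettor sets
> $$v_t=\frac{\sigma\delta}{\max\{m_{t-1},|x_{t,i}|\}},\qquad w^\sigma_{t,i}=\frac{\epsilon Z_{t-1}}{3N_{t-1}^2}\,v_t,$$
> with $v_t=0$ if the maximum is zero.
> 2. Predict with $w_{t,i}=w_{t,i}^{+}+w_{t,i}^{-}$ and observe $g_t$.
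> 3. Each bettor computes
> $$r_t=-\nabla_{t,i}v_t,\qquad p_t=\begin{cases}\delta\nabla_{t,i}^2/(2m_{t-1})&\text{if }0<|x_{t,i}|\le m_{t-1},\\ |\nabla_{t,i}|&\text{otherwise,}\end{cases}$$
> and updates
> $$m_t=\frac{m_{t-1}+\delta^2p_t}{(1+r_t)^\delta},\qquad Z_t=\max\{1,(1+r_t)Z_{t-1}\},\qquad N_t=N_{t-1}+Z_t-(1+r_t)Z_{t-1}.$$

The algorithm stores six numbers per feature and needs $O(d)$ operations per trial. Appendix A checks that it is scale-invariant.

**Regret bound.** The analysis rests on two facts about a single bettor. The first bounds its loss in terms of its final state:

$$\sum_t\nabla_tw_t^\sigma\le\frac\epsilon2-\frac{\epsilon Z_T}{3N_T^2}. \tag{6}$$

The second says that the one moving threshold competes with all fixed thresholds at once. For all $z\ge0$ and all $h>0$ with $h\ge2z/\delta$,

$$\sum_tc_t\le(1+4\delta)\left[h\Big(\ln Z_T+\frac{\ln3}{\delta}\Big)+\frac{V_T(z)}{2h}+2A_T(z)\right]. \tag{7}$$

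To prove (7), we observe that $Z_t^\delta m_t$ never decreases, and we apply to it a potential that is linear for small arguments and logarithmic for large ones.

It remains to control the counter. Let $\tau_i$ be the first trial with $\nabla_{t,i}\ne0$. We show that $N_T$ is at most

$$\bar N_{T,i}=1+\min\Bigg\{\delta\sum_{t\le T}|g_t|,\quad\frac1\delta\ln\frac{4\sum_{t\le T}|\nabla_{t,i}|}{|\nabla_{\tau_i,i}|}\Bigg\},$$

where $\bar N_{T,i}=1$ if there is no such trial. Combining (6) and (7) and maximizing over $Z_T$ gives our main result.

**Theorem 3.1.** *For every data sequence, every $T$ and every $u\in\mathbb R^d$, ClipBet$(\epsilon,\delta)$ satisfies*

$$R_T(u)\le d\epsilon+(1+4\delta)\sum_{i=1}^d|u_i|\,\min_{z\ge0}\left\{\sqrt{2\lambda_iV_{T,i}(z)}+\frac{2\lambda_iz}{\delta}+2A_{T,i}(z)\right\},$$

*where*

$$\lambda_i=\frac2\delta+\ln\left(1+\frac{|u_i|K_{T,i}(1)\bar N_{T,i}^2}{\epsilon}\right).$$

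*In particular, for $\delta=1/10$,*

$$R_T(u)\le d\epsilon+28\sum_{i=1}^d|u_i|K_{T,i}(\lambda_i). \tag{8}$$

Appendix B contains the proof. Since $K_{T,i}(1)\le\sqrt2\,\hat S_{T,i}$ and $\bar N_{T,i}\le1+T$, we have $\lambda_i=O(L_i)$ for fixed $\delta$. Together with (5), this proves the comparisons in the introduction.

The horizon does not appear explicitly in the bound. The ratio of the total gradient magnitude to the first nonzero one enters only through a double logarithm, and its effect is capped in terms of $\sum_t|g_t|$.

*Remark.* By (5), the regret is at most $d\epsilon+O\big(\sum_i|u_i|\sqrt{\lambda_i\sum_t|g_t|x_{t,i}^2}\big)$. If $g_t\in\{-1,0,1\}$, as for the hinge loss, this is (1) up to $\sqrt{\lambda_i}$. In that special case one could also remove $M_{T,i}$ by running Kotłowski's algorithm and undoing its update whenever $g_t=0$. That device does not help when derivatives are small but nonzero.

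## 4. Lower bounds

In this section the losses are linear and the algorithms are deterministic. For a randomized algorithm, the results apply to its expected predictions. Call an algorithm *$\epsilon$-safe* on $x_1,\dots,x_T$ if $R_T(0)\le\epsilon$ for all $g_1,\dots,g_T\in[-1,1]$.

The function $K_{T,i}$ depends on the derivatives only through their magnitudes $\gamma_t=|g_t|$. We fix the features and these magnitudes arbitrarily, and allow the algorithm to be designed for them. The adversary chooses only the signs.

**Theorem 4.1.** *Fix $x_1,\dots,x_T\in\mathbb R^d$, magnitudes $\gamma_1,\dots,\gamma_T\in[0,1]$, and a comparator $u$ supported on coordinate $i$. Suppose that $\Lambda=\ln(|u_i|K_{T,i}(1)/\epsilon)\ge8$. For every algorithm that is $\epsilon$-safe on these features, there are $g_t\in\{-\gamma_t,\gamma_t\}$ such that*

$$R_T(u)\ge\frac1{128}|u_i|K_{T,i}(\Lambda).$$

The proofs for this section are in Appendix C. ClipBet$(\epsilon/d,1/10)$ is $\epsilon$-safe, and its logarithm satisfies $\lambda_i\le4\Lambda+2\ln(d\bar N_{T,i})$ when $\Lambda\ge8$. So the upper and lower bounds agree up to a universal constant on every instance with

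$$|u_i|K_{T,i}(1)\ge\epsilon\max\{e^8,\;d\bar N_{T,i}\}.$$

Theorem 4.1 also shows that (1) cannot be attained up to logarithmic factors. Take $d=1$, $x_t=1$, $\gamma_t=1/T$ and $u=\sqrt T$. Then $|u|S_T=1$ and $K_T(1)=1$. Any algorithm either has $R_T(0)>e^{-8}\sqrt T$ on some sequence, or has $R_T(u)\ge\sqrt T/128$ on a sequence with these magnitudes.

The next result concerns the two remaining ingredients of (8): the sum over coordinates, and the term $\ln\bar N_{T,i}$.

**Proposition 4.2.** *Fix features and magnitudes as above.*

*(a) Suppose that each $x_t$ has at most one nonzero coordinate, and let $b_1,\dots,b_d\ge0$. For every algorithm there are derivatives $g_t$ and a comparator with $u_i\in\{0,b_i\}$ such that*

$$R_T(u)\ge\frac1{12e^4}\sum_ib_iK_{T,i}(1),$$

*where $K_{T,i}$ is computed from the $\gamma_t$. Moreover, $|g_t|=\gamma_t$ whenever $x_t^\top u\ne0$.*

*(b) Let $d=1$, and let the algorithm be $\epsilon$-safe on all finite sequences. Fix $u\in\mathbb R$, $\eta>0$ and an integer $n\ge1$ with $\Lambda_n=\ln(n|u|K_T(1)/\epsilon)\ge8$. There are $a>0$ and a sequence of at most $nT$ trials such that:*

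- *its last $T$ trials have features $ax_t$ and magnitudes $\gamma_t$;*
- *the absolute values of all earlier features sum to at most $a\eta$;*
- *the regret against $u/a$ is at least $|u|\big(K_T(\Lambda_n)/128-\eta\big)$.*

Thus a prefix with negligible features can add $\ln n$ to the logarithm. For example, take $x_t=\gamma_t=1$, $n=T$ and $u=\epsilon/\sqrt T$. The regret is then $\Omega(\epsilon\sqrt{\ln T})$, while (8) without $\bar N_{T,i}$ would give $O(\epsilon)$.

*Remark.* Let $x_t=\gamma_t=1$, fix $u\neq0$, $\epsilon$ and $\delta$, and let $T\to\infty$. Theorem 3.1 gives regret at most $(1+4\delta+o(1))|u|\sqrt{2T\Lambda}$. A standard argument shows that $\sqrt2$ cannot be lowered. For fixed $\theta\in(0,1)$, a sum of $T$ uniform signs exceeds $\sqrt{2\theta T\Lambda}$ with probability $e^{-(\theta+o(1))\Lambda}$, and this estimate can replace Lemma C.1 in the proof of Theorem 4.1.

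## 5. Toy example

We now compare the actual losses of the algorithms. Let $d=1$, let $T$ be even, and use the logistic loss with all labels positive, $\ell_t(y)=\ln(1+e^{-y})$. All features equal $1$, except that $x_s=T$ in one trial $s\le T/2$. The outlier is the easiest example in the sequence, and the comparator $u=\ln T$ has total loss at most $1$. Yet all three earlier bounds in the table are $\Omega(T)$, because $M_T=T$.

**Proposition 5.1.** *For every $s\le T/2$, both ScInOL$_1$ and ScInOL$_2$ with $\epsilon=1$ have total loss at least $0.15\,T$. If $s$ is uniform on $\{1,\dots,T/2\}$, then ClipBet$(1,1/10)$ has expected total loss $O(\ln^4T)$.*

The proof is in Appendix D.

## 6. Conclusions and future work

The largest feature value need not appear in scale-invariant regret bounds. It can be replaced by the functional (3) at no cost in the order of the running time, and (3) is the correct per-coordinate complexity for every profile of features and gradient magnitudes.

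Our lower bounds are for linear losses, so curvature may allow better results for a particular loss. They cover each coordinate separately, and cover the sum over coordinates, up to a logarithm, when the features have disjoint supports. The exact complexity for overlapping features remains open. The lower-order constants in Theorem 3.1 are large, and we have not evaluated the algorithm empirically.

## Appendix A. Scale invariance of Algorithm 1

Multiply feature $i$ by $a_i>0$ in all trials. We claim that each bettor on coordinate $i$ then has $m_t$ multiplied by $a_i$, while $Z_t$ and $N_t$ are unchanged. This holds for $t=0$.

If it holds for $t-1$, then $v_t$ and $w_{t,i}$ are divided by $a_i$. Hence $\hat y_t$, $g_t$ and $r_t$ are unchanged, and $p_t$ is multiplied by $a_i$. The updates in step 3 now give the claim for $t$.

## Appendix B. Proof of Theorem 3.1

We begin with four lemmas about a single bettor $(i,\sigma)$, and omit the index $i$. A trial with $\nabla_t=0$ has $r_t=p_t=0$, leaves the state unchanged, and contributes nothing to (6) or (7). So in the one-step arguments we assume $\nabla_t\ne0$. With $c_t=-\sigma\nabla_t$, the definitions give

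$$r_t=\frac{\delta c_t}{\max\{m_{t-1},|x_t|\}},\qquad|r_t|\le\delta|g_t|\le\delta,\qquad0\le p_t\le|\nabla_t|.$$

Let $\rho=(1+\delta)(1-\delta)^{-2-\delta}\geq 1$. Then

$$\rho(1+\delta^2)=(1-\delta^4)(1-\delta)^{-3-\delta}\le(1-\delta)^{-3.1}\le1+4\delta\le1.4. \tag{9}$$

The second inequality holds on $[0,0.1]$ because $(1-\delta)^{-3.1}$ is convex and $0.9^{-3.1}<1.39$.

**Lemma B.1.** *Inequality (6) holds.*

*Proof.* Let $\beta_t=\epsilon/(3N_t^2)$ and $\Delta_t=N_t-N_{t-1}=\big(1-(1+r_t)Z_{t-1}\big)_+$. If $\Delta_t>0$ then $Z_t=1$, so in all cases $\beta_{t-1}(Z_t-1)=\beta_t(Z_t-1)$. Therefore

$$-\nabla_tw_t^\sigma=\beta_{t-1}Z_{t-1}r_t=\beta_{t-1}(Z_t-Z_{t-1}-\Delta_t)=\beta_t(Z_t-1)-\beta_{t-1}(Z_{t-1}-1)-\beta_{t-1}\Delta_t.$$

Since $Z_{t-1}\ge1$, we have $\Delta_t\le|r_t|\le\delta$, and so $N_t\le\frac32N_{t-1}$. It follows that

$$\beta_{t-1}\Delta_t\le\frac{\epsilon\Delta_t}{2N_{t-1}N_t}=\frac\epsilon2\Big(\frac1{N_{t-1}}-\frac1{N_t}\Big).$$

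Summing over $t$,

$$-\sum_t\nabla_tw_t^\sigma\ge\beta_TZ_T-\beta_T-\frac\epsilon2+\frac{\epsilon}{2N_T}\ge\beta_TZ_T-\frac\epsilon2.\qquad\square$$

**Lemma B.2.** *In every trial, $c_t+(m_t-m_{t-1})/\delta^2\le2\rho p_t$.*

*Proof.* Write $m=m_{t-1}$ and drop the other time indices. On $[-\delta,\delta]$, the function $f(r)=(1+r)^{-\delta}$ satisfies $f\le\rho$ and $f''\le\delta\rho$. Taylor's theorem gives $f(r)\le1-\delta r+\delta\rho r^2/2$. Hence

$$c+\frac{m_t-m}{\delta^2}=c+\frac{m(f(r)-1)}{\delta^2}+pf(r)\le\Big(c-\frac{mr}{\delta}\Big)+\rho\,\frac{mr^2}{2\delta}+\rho p.$$

It remains to bound the first two terms on the right by $\rho p$.

*Case (i): $|x|\le m$.* Here $r=\delta c/m$. The first term is zero, and $mr^2/(2\delta)=\delta c^2/(2m)=p$.

*Case (ii): $|x|>m$.* Here $r=\delta c/|x|$. The first term is $c(1-m/|x|)\le|g|(|x|-m)$, and $mr^2/(2\delta)=\delta g^2m/2\le|g|m$. As $\rho\ge1$, the two terms sum to at most $\rho|g||x|=\rho p$. $\square$

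**Lemma B.3.** *Inequality (7) holds for all $z\ge0$ and $h>0$ with $h\ge2z/\delta$.*

*Proof.* Set $\zeta=\delta h/2\ge z$ and $\omega=(1+\delta^2)\zeta$, and define

$$\Psi(y)=\int_0^y\min\{1,\omega/s\}\,ds,\qquad U_t=Z_t^\delta m_t,\qquad n_t=m_{t-1}+\delta^2p_t.$$

Since $Z_t\ge(1+r_t)Z_{t-1}$, we have $U_t\ge Z_{t-1}^\delta n_t$. A change of variables and $Z_{t-1}\ge1$ give

$$\Psi(U_t)-\Psi(U_{t-1})\ge\int_{m_{t-1}}^{n_t}\min\{Z_{t-1}^\delta,\omega/s\}\,ds\ge\delta^2p_t\min\{1,\omega/n_t\}.$$

Equivalently,

$$p_t\le\frac{\Psi(U_t)-\Psi(U_{t-1})}{\delta^2}+q_t,\qquad\text{where }q_t=p_t\Big(1-\frac\omega{n_t}\Big)_+. \tag{10}$$

If $|x_t|>z$, we use $q_t\le p_t\le|\nabla_t|$. If $|x_t|\le z$, then $p_t\le\zeta$, so $n_t\le m_{t-1}+\delta^2\zeta$ and

$$\Big(1-\frac\omega{n_t}\Big)_+\le\frac{(m_{t-1}-\zeta)_+}{m_{t-1}+\delta^2\zeta}.$$

Thus $q_t=0$ when $m_{t-1}\le\zeta$. When $m_{t-1}>\zeta$, we have $|x_t|\le m_{t-1}$, so the penalty is quadratic. Using $y(1-y)\le1/4$ with $y=\zeta/m_{t-1}$,

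$$q_t\le\frac{\delta\nabla_t^2}{2m_{t-1}}\Big(1-\frac\zeta{m_{t-1}}\Big)\le\frac{\delta\nabla_t^2}{8\zeta}=\frac{\nabla_t^2}{4h}.$$

Altogether, $\sum_tq_t\le V_T(z)/(4h)+A_T(z)$. Insert (10) into Lemma B.2 and sum over $t$. Since $m_0=U_0=0$,

$$\sum_tc_t\le\frac{2\rho\Psi(U_T)-m_T}{\delta^2}+\rho\Big(\frac{V_T(z)}{2h}+2A_T(z)\Big). \tag{11}$$

From $\Psi'(s)\le\omega/s$ we get $\Psi(U_T)\le\Psi(m_T)+\omega\delta\ln Z_T$. The concave function $m\mapsto2\rho\Psi(m)-m$ is maximized at $m=2\rho\omega$, where it equals $2\rho\omega\ln(2\rho)$. The first term in (11) is therefore at most

$$\frac{2\rho\omega}{\delta}\Big(\ln Z_T+\frac{\ln(2\rho)}\delta\Big)=\rho(1+\delta^2)\,h\Big(\ln Z_T+\frac{\ln(2\rho)}\delta\Big).$$

Applying (9), which also gives $2\rho\le3$, completes the proof. $\square$

**Lemma B.4.** $N_T\le\bar N_T$.

*Proof.* The bound $N_T\le1+\delta\sum_t|g_t|$ follows from $\Delta_t\le|r_t|\le\delta|g_t|$.

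For the other bound we may assume $N_T>1$. Let $s\le T$ be the last trial with $\Delta_s>0$. Then $s\ge\tau$ and $Z_s=1$. The inequality $1-y\le\ln(1/y)$ gives $\Delta_t\le\ln\frac{Z_t}{(1+r_t)Z_{t-1}}$ for every $t$. Since $r_t=0$ for $t<\tau$,

$$N_T-1\le-\sum_{t=\tau}^s\ln(1+r_t).$$

We have $m_{\tau-1}=0$ and $p_\tau=|\nabla_\tau|$, so the update of $m$ implies

$$m_s\ge\delta^2|\nabla_\tau|\prod_{t=\tau}^s(1+r_t)^{-\delta}\ge\delta^2|\nabla_\tau|\,e^{\delta(N_T-1)}.$$

On the other hand, Lemma B.2 gives $m_s\le\delta^2(2\rho+1)\sum_t|\nabla_t|\le4\delta^2\sum_t|\nabla_t|$. Comparing the two estimates proves the claim. $\square$

*Proof of Theorem 3.1.* Fix a coordinate and drop its index. Let $z$ minimize

$$B(z)=\sqrt{2\lambda V_T(z)}+2\lambda z/\delta+2A_T(z).$$

By (4), it suffices to show that

$$\tilde R:=\sum_t\nabla_t(w_t-u)\le\epsilon+(1+4\delta)|u|B(z).$$

Lemma B.1, applied to both bettors, gives $\tilde R\le\epsilon+|u|A_T(0)$. This settles the cases $u=0$ and $z=0$.

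Otherwise, consider the bettor with $\sigma=\operatorname{sgn}(u)$, and set

$$h=\sqrt{\frac{V_T(z)}{2\lambda}}+\frac{2z}\delta,\qquad\alpha=(1+4\delta)|u|h,\qquad\beta=\frac{\epsilon}{3\bar N_T^2}.$$

The other bettor loses at most $\epsilon/2$. Lemmas B.1, B.3 and B.4 therefore give

$$\tilde R\le\epsilon+\big(\alpha\ln Z_T-\beta Z_T\big)+\frac{\alpha\ln3}{\delta}+(1+4\delta)|u|\Big(\frac{V_T(z)}{2h}+2A_T(z)\Big).$$

For all $Z>0$ we have $\alpha\ln Z-\beta Z\le\alpha\ln\frac{\alpha}{e\beta}$.

Evaluating $B$ at the minimizer that defines $K_T(1)$ shows that $B(z)\le(2\lambda/\delta)K_T(1)$. Since $\lambda h\le B(z)$, we get $h\le2K_T(1)/\delta$. Using $6\cdot1.4/e\le4$,

$$\ln\frac\alpha{e\beta}+\frac{\ln3}\delta\le\ln\frac{|u|K_T(1)\bar N_T^2}{\epsilon}+\ln\frac4\delta+\frac{\ln3}\delta\le\lambda.$$

The last step uses $\ln3\le1.1$ and $\ln(4y)\le0.9y$ for $y\ge10$. Hence

$$\tilde R\le\epsilon+(1+4\delta)|u|\Big(\lambda h+\frac{V_T(z)}{2h}+2A_T(z)\Big)\le\epsilon+(1+4\delta)|u|B(z),$$

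because $V_T(z)/(2h)\le\sqrt{\lambda V_T(z)/2}$. For $\delta=1/10$ we have $\min_zB(z)\le20K_T(\lambda)$, which gives (8). $\square$

## Appendix C. Proofs of Theorem 4.1 and Proposition 4.2

Both results follow from one probabilistic lemma. Its random derivatives may leave the prescribed magnitudes, but only outside the event of interest.

**Lemma C.1.** *Let $x_1,\dots,x_T\in\mathbb R$, $\gamma_1,\dots,\gamma_T\in[0,1]$ and $\lambda\ge1$, and let $K=K_T(\lambda)$ be computed from them. There are independent, finitely valued, zero-mean random variables $g_t\in[-1,1]$ such that the event*

$$E=\Big\{|g_t|=\gamma_t\text{ for all }t,\ \text{ and }\ -\sum_tg_tx_t\ge K/12\Big\}$$

*has probability at least $e^{-4\lambda}$.*

*Proof.* Unless specified otherwise, $g_t$ is uniform on $\{-\gamma_t,\gamma_t\}$. By symmetry, the sum of $-g_tx_t$ over any set of such trials is nonnegative with probability at least $1/2$. This settles the case $K=0$.

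Otherwise let $z=K/(3\lambda)$. By (3), $\sqrt{\lambda V_T(z)}+A_T(z)\ge2\lambda z$, so one of the following cases holds.

*Case (i): $A_T(z)\ge\lambda z$.* Let $J\subseteq\{t:|x_t|>z\}$ be minimal subject to $\sum_{t\in J}\gamma_t|x_t|\ge\lambda z$. Removing one element of $J$ leaves a set with $z\sum\gamma_t<\lambda z$, so $\sum_{t\in J}\gamma_t\le\lambda+1$. For $t\in J$, let

$$g_t=\begin{cases}-\gamma_t\operatorname{sgn}(x_t)&\text{with probability }1/(1+\gamma_t),\\ \operatorname{sgn}(x_t)&\text{with probability }\gamma_t/(1+\gamma_t).\end{cases}$$

These variables have mean zero. With probability at least

$$\tfrac12\prod_{t\in J}(1+\gamma_t)^{-1}\ge\tfrac12e^{-\lambda-1}\ge e^{-4\lambda},$$

all of them take the first value and the other trials contribute a nonnegative amount. Then $-\sum_tg_tx_t\ge\lambda z=K/3$.

*Case (ii): $V_T(z)\ge\lambda z^2$.* Each term $(\gamma_tx_t)^2$ of $V_T(z)$ is at most $z^2$. Make each term of size at least $z^2/2$ a block of its own. Group the others greedily, closing a block when its sum reaches $z^2/2$. Every block has sum in $[z^2/2,z^2]$, and less than $z^2/2$ is left over. So there are more than $\lambda-1/2$ blocks, and we can select $k=\lfloor\lambda\rfloor\ge\lambda/2$ of them.

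Let $Y$ be the sum of $-g_tx_t$ over one block. It is symmetric, with $\mathbb EY^2\ge z^2/2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

$$\Pr\big(Y^2\ge\tfrac12\mathbb EY^2\big)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{12},$$

and so $\Pr(Y\ge z/2)\ge1/24$. With probability at least $\frac12\,24^{-k}\ge48^{-\lambda}\ge e^{-4\lambda}$, every selected block contributes at least $z/2$ and the other trials contribute a nonnegative amount. Then $-\sum_tg_tx_t\ge kz/2\ge K/12$. $\square$

*Proof of Theorem 4.1.* Apply Lemma C.1 to the numbers $\operatorname{sgn}(u_i)x_{t,i}$ with $\lambda=\Lambda/8$. Let $W=\epsilon-\sum_tg_t\hat y_t$. Safety gives $W\ge0$. Each $g_t$ has mean zero and is independent of $\hat y_t$, so $\mathbb EW=\epsilon$. Hence some outcome in $E$ has

$$W\le\epsilon e^{4\lambda}=|u_i|K_{T,i}(1)e^{-\Lambda/2}\le e^{-4}|u_i|K_{T,i}(\lambda).$$

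For this outcome,

$$R_T(u)=\epsilon-W-u_i\sum_tg_tx_{t,i}\ge\Big(\frac1{12}-e^{-4}\Big)|u_i|K_{T,i}(\lambda)\ge\frac{|u_i|K_{T,i}(\Lambda/8)}{16}\ge\frac{|u_i|K_{T,i}(\Lambda)}{128}.\qquad\square$$

*Proof of Proposition 4.2.* (a) For each $i$, apply Lemma C.1 with $\lambda=1$ to the trials with $x_{t,i}\ne0$, and call the resulting event $E_i$. These sets of trials are disjoint, so the constructions can be made independently. In trials with $x_t=0$, let $g_t=0$. Set $u_i=b_i$ if $E_i$ occurs and $u_i=0$ otherwise. The expected loss of the algorithm is zero, so

$$\mathbb ER_T(u)\ge\sum_ib_i\Pr(E_i)\frac{K_{T,i}(1)}{12}\ge\frac1{12e^4}\sum_ib_iK_{T,i}(1).$$

Some outcome attains at least this value.

(b) Choose $a_1,\dots,a_n>0$ such that $(a_1+\dots+a_{j-1})\sum_t|x_t|\le\eta a_j$ for all $j$. Stage $j$ presents the features $a_jx_1,\dots,a_jx_T$. If some choice of derivatives makes the algorithm lose more than $\epsilon/n$ during the stage, we play that choice and move to the next stage. By safety, this cannot happen in all $n$ stages.

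At the first stage $j$ with no such choice, the algorithm, continued from its current history, is $(\epsilon/n)$-safe on the features of that stage. Multiplying the features by $a_j$ multiplies $K_T$ by $a_j$. Theorem 4.1 therefore gives regret at least $|u|K_T(\Lambda_n)/128$ against $u/a_j$ during stage $j$. In the earlier stages, the algorithm's loss was nonnegative and the comparator's loss was at most $|u|\eta$. Take $a=a_j$. $\square$

## Appendix D. Proof of Proposition 5.1

Here $g_t=-1/(1+e^{\hat y_t})$, and $|g_t|\le\ell_t(\hat y_t)$.

**The ScInOL algorithms.** Let $H_t=\sqrt{S_{t-1}^2+M_t^2}$ and $\theta_t=-\sum_{j<t}g_jx_j/H_t$. By their definitions in Kempka et al. (2019), with $\epsilon=1$, the two algorithms satisfy

$$|w_t|\le\frac{e^{|\theta_t|/2}-1}{2H_t}\quad(\text{ScInOL}_1),\qquad|w_t|\le\frac{1-\sum_{j<t}g_j\hat y_j}{2H_t}\quad(\text{ScInOL}_2).$$

For $t>s$ we have $H_t\ge T$ and $|\theta_t|\le2$. Also $-g_j\hat y_j=\hat y_j/(1+e^{\hat y_j})\le1$ for all $j$. So both algorithms predict $\hat y_t\le1$ in each of the last $T/2$ trials, and each of these trials costs at least $\ln(1+1/e)>0.3$.

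**ClipBet.** Let $\mathcal L$ be its total loss. Apply (8) with $u=\ln T$. Since $K_T(1)\le2T$ and $\bar N_T\le1+T$, we have $\lambda=O(\ln T)$. Take $z=1$ in (3). Then $V_T(1)\le\mathcal L$ and $A_T(1)=T|g_s|$, so

$$\mathcal L\le2+28\ln T\,\big(\sqrt{\lambda\mathcal L}+\lambda+T|g_s|\big).$$

Solving for $\mathcal L$ gives

$$\mathcal L=O\big(\ln^3T+T|g_s|\ln T\big). \tag{12}$$

Use primes for the run on the sequence with no outlier. The same argument, now with $A_T(1)=0$, gives $\sum_t|g_t'|\le\mathcal L'=O(\ln^3T)$.

The two runs agree before trial $s$. In trial $s$, the contribution of the positive bettor to the prediction is nondecreasing in $x_s$. The negative bettor has $r_t<0$ in every trial, so its $Z$ stays equal to $1$ and its contribution lies in $[-1/30,0]$. Thus $\hat y_s\ge\hat y_s'-1/30$, which implies $|g_s|\le e^{1/30}|g_s'|$.

Averaging over $s$ gives $\mathbb E|g_s|\le2e^{1/30}\mathcal L'/T=O(\ln^3T/T)$. Substituting into (12) yields $\mathbb E\mathcal L=O(\ln^4T)$. $\square$
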